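\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{The Optimal Oracle Ratio for Monotone Submodular Maximization\\
at Every Budget Fraction and Curvature}
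\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In budget allocation and sensor coverage, players with separate budgets contribute to a monotone DR-submodular social function. If the function has curvature $\alpha$, the best ratio achievable over all budgets is $1-\alpha/e$. The hard instances, however, let players afford only a vanishing fraction of their options. We determine the optimal ratio $\rho(c,\alpha)$ when each player has a convex strategy set and can afford a fraction $c$ of her options, for all $c\in(0,1)$ and $\alpha\in(0,1]$. The function is accessed by an oracle, which may be queried at infeasible points. The ratio is attained in the limit by no-regret players who respond to designed prices. In large dimension, exceeding it by a constant requires exponentially many queries, even for a centralized algorithm. The same ratio is optimal for choosing $cn$ out of $n$ elements to maximize a monotone submodular set function. With no assumption on curvature it equals $1-(1-c)^{1/c}$ for $c\le 1/2$ and $1-(1-c)/(\sqrt c+\sqrt{1-c})^2$ for $c\ge 1/2$. This closes the gap left by Filmus, Schwartz and Smal, whose bounds match only when $1/c$ is an integer, and shows that the guarantee of measured continuous greedy is optimal exactly when $c\le1/2$.
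\end{abstract}

\section{Introduction}

A common way to optimize an objective with many agents is to give each agent a payoff and let her learn. The designer then needs to know how good the outcome is, and whether another design or a central planner could have done better.

Sessa, Kamgarpour and Krause \cite{SKK} studied the first question for continuous strategies and a monotone DR-submodular social function. They defined the curvature $\alpha$ of such a function and proved that no-regret play in a valid utility game secures a fraction $1/(1+\alpha)$ of the optimum. They left open whether their bounds are tight, and suggested that curvature could sharpen the guarantees for constrained maximization.

In both of their applications a player spreads a budget over finitely many options, each with a cap. Such a problem has a second natural parameter, the ratio $c$ between the budget and the cost of buying every option up to its cap. It need not be small: in the sensor experiment of \cite{SKK} it ranges from about $1/2$ to about $1$. We find the best possible guarantee as a function of $c$ and $\alpha$, and show that no-regret learning attains it.

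\subsection{Related work}

Valid utility games are due to Vetta \cite{Vetta}, and Roughgarden \cite{Rough} extended their efficiency bound to no-regret play. Other methods have better guarantees. The ratio $1-1/e$ is achievable for set functions over matroids \cite{CCPV} and for DR-submodular functions \cite{Bian}, and it cannot be improved with polynomially many queries \cite{NW}. With curvature $\alpha$, the optimal ratio for set functions is $1-\alpha/e$ \cite{SVW}. For continuous counterparts see \cite{SF,PA27}. These ratios are worst cases over all budgets.

The dependence on $c$ goes back to Feldman, Naor and Schwartz \cite{FNS}, whose measured continuous greedy algorithm achieves $1-(1-c)^{1/c}$ over down-closed polytopes of density $c$. Filmus, Schwartz and Smal \cite{FSS} asked for the best ratio under the cardinality constraint $k=cn$. They proved an oracle bound by the symmetry gap method of Vondr\'ak \cite{Von}. It equals $1-(1-c)^{1/c}$ when $1/c$ is an integer and is strictly larger otherwise. For $c>1/2$ it equals $1-(1-c)/(\sqrt c+\sqrt{1-c})^2$. They attained their bound for coverage functions, by mixing a solution of the coverage linear program with the uniform point. That program is not available for general submodular functions.

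We use several ideas from this literature. Mixing with the uniform point, and balancing two kinds of coordinates in a hard instance, come from \cite{FSS}. Splitting off a linear part to exploit curvature comes from \cite{SVW}. Our main inequality is an upper linearization in the sense of Pedramfar and Aggarwal \cite{PA24}. Inequalities of this type underlie non-oblivious local search and boosted gradient ascent \cite{FW,Zhang}, as well as recent progress on non-monotone objectives \cite{AD}. Pairs of nested points, and probabilistic sums of vectors, are also familiar from the non-monotone setting \cite{BFNS,BF}.

\subsection{Our contributions}

We define a ratio $\rho(c,\alpha)$ and construct prices under which no-regret players attain it, for arbitrary convex strategy sets with budget fraction $c$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:learn}). We then show that, for budget constraints in large dimension, no algorithm with subexponentially many queries does better (Theorem~\ref{thm:hard}). Both results carry over to set functions (Corollary~\ref{cor:set}).

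The ratio always exceeds $1-\alpha/e$. It exceeds $1-(1-c)^{1/c}$ unless $\alpha=1$ and $c\le 1/2$. For $\alpha=1$, the gap in \cite{FSS} closes from opposite sides on the two halves of the interval. Below $1/2$ the algorithm of \cite{FNS} is optimal, and we supply the matching hardness. Above $1/2$ the hardness of \cite{FSS} is optimal, and we supply the matching algorithm. The main new tool is a price that compares gradients along two nested paths (Proposition~\ref{prop:two}).

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The vectors $\zero$ and $\one$ have all entries $0$ and $1$. Inequalities, minima and scalar maps act on vectors coordinatewise, and $\circ$ is the coordinatewise product. For a scalar $q\in[0,1]$ we always write $p=1-q$, with the same subscripts or accents. On $[0,1]^2$ we define
\[
P(v,w)=v\,w^{1/v}\quad(v>0),\qquad P(0,w)=0 .
\]

\section{Problem formulation and examples}

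There are $N$ players. Player $i$ has a compact convex strategy set $\cS_i\subseteq[0,1]^d$. We put $n=Nd$ and $\cS=\prod_i\cS_i$. The problem has \emph{budget fraction} $c\in(0,1)$ if $c\one\in\cS$.

The social function $\gamma:[0,1]^n\to\mathbb{R}_+$ is continuously differentiable, with $\gamma(\zero)=0$. It is \emph{monotone} if $\nabla\gamma\ge\zero$, and \emph{DR-submodular} if $\nabla\gamma(\ba)\ge\nabla\gamma(\bb)$ whenever $\ba\le\bb$. It has \emph{curvature at most $\alpha$} if
\[
\nabla\gamma(\bz)\ge(1-\alpha)\nabla\gamma(\zero)\qquad\text{for all }\bz\in[0,1]^n .
\]
This is the curvature of \cite{SKK} with respect to the unit cube. Let $\cF_\alpha$ be the class of functions with these three properties. The case $\alpha=0$ is linear, so we take $\alpha\in(0,1]$. The value $\alpha=1$ places no restriction on curvature.

The goal is to maximize $\gamma\in\cF_\alpha$ over $\cS$. The parameters $c$ and $\alpha$ are known. An oracle returns $\gamma$ and $\nabla\gamma$ at any point of the cube, feasible or not.

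\begin{example}[Budget allocation and sensor coverage]\label{ex:budget}
In the two applications of \cite{SKK}, player $i$ has a budget $B_i$, and her option $j$ has a cap. Rescale each cap to $1$ and let $C_{ij}$ be the cost of reaching it. Then
\[
\cS_i=\Big\{\bz\in[0,1]^d:\ \sum\nolimits_j C_{ij}z_j\le B_i\Big\},
\]
and the problem has budget fraction $c$ whenever $c\le B_i/\sum_jC_{ij}$ for all $i$. The social function is a nonnegative combination of terms $1-\prod_j(1-\pi_j)^{z_j}$, with activation or detection probabilities $\pi_j<1$. It belongs to $\cF_\alpha$ for some $\alpha<1$.
\end{example}

\begin{example}[Choosing $k$ out of $n$ elements]\label{ex:set}
Let $V$ be a monotone submodular function on subsets of $[n]$, with $V(\emptyset)=0$. It has total curvature at most $\alpha$ if $V([n])-V([n]\setminus\{j\})\ge(1-\alpha)V(\{j\})$ for all $j$. Its multilinear extension then belongs to $\cF_\alpha$. The relaxation $\{\bz\in[0,1]^n:\sum_jz_j\le k\}$ of the cardinality constraint is a one-player problem with budget fraction $k/n$.
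\end{example}

\emph{Appendix~\ref{app} contains the proofs of Remark~\ref{rem:closed} and of all propositions.}

\section{Main results}

\subsection{The optimal ratio}

For $c>1/2$, put
\begin{equation}\label{eq:G}
G(q,m)=m^{1-q}-q-\alpha m\Big(1-\frac qc\Big).
\end{equation}
Fix $q\in[1/2,c]$. The function $G(q,\cdot)$ is concave, negative at $0$, and at least $q/c-q>0$ at $1$. Hence it has a unique root $M_q\in(0,1)$, and it is negative on $[0,M_q)$ and positive on $(M_q,1]$. The root depends continuously on $q$.

\begin{definition}\label{def:rho}
With $M=\max_{q\in[1/2,c]}M_q$ for $c>1/2$, let
\[
\rho(c,\alpha)=
\begin{cases}
1-\alpha(1-c)^{1/c}, & c\le 1/2,\\[4pt]
1-\alpha M\,\dfrac{1-c}{c}, & c>1/2 .
\end{cases}
\]
\end{definition}

\begin{remark}\label{rem:closed}
Let $c>1/2$. The maximum has a closed form for large and for small curvature.
\begin{itemize}
\item[i)] Let $\mu=1/\big(1+\sqrt{1-\alpha(2-1/c)}\big)$. If $\alpha\mu-\ln\mu\ge1$, then $M=\mu^2$. In particular,
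\[
\rho(c,1)=1-\frac{1-c}{(\sqrt c+\sqrt{1-c})^2}.
\]
\item[ii)] Let $\beta_0=-c\ln c/(1-c)$. If $\alpha\le(1-\beta_0)e^{\beta_0}$, then $\rho(c,\alpha)=1-\alpha(1-c)\,c^{c/(1-c)}$.
\item[iii)] For every $\alpha$ we have $M\le c$ and $1-\alpha/4\le\rho(c,\alpha)<1$.
\end{itemize}
\end{remark}

In our scheme player $i$ submits a \emph{proposal} $\bq_i\in\cS_i$ and is shown a price for each of her coordinates. To describe the prices, write
\[
\bg=\nabla\gamma(\zero),\qquad f(\bz)=\gamma(\bz)-(1-\alpha)\ip{\bg}{\bz}.
\]
Then $f$ is monotone DR-submodular, $f(\zero)=0$, and $\zero\le\nabla f\le\alpha\bg$.

\begin{definition}\label{def:price}
A \emph{local price rule} for the ratio $\rho$ has the form
\begin{equation}\label{eq:price}
\bu(\bq)=(1-\alpha)\rho\,\bg+\int_0^\infty e^{-s}\Big[\bh(s)\circ\nabla f(\bb(s))+\bl(s)\circ\nabla f(\ba(s))\Big]ds .
\end{equation}
Here $a_j(s),b_j(s),h_j(s),\ell_j(s)\in[0,1]$ and $h_j(s)+\ell_j(s)\le1$. These four numbers are fixed functions of $(q_j,s)$. They do not depend on $\gamma$, on $n$, or on the other coordinates of $\bq$.
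\end{definition}

\begin{theorem}\label{thm:main}
For every $c\in(0,1)$ and $\alpha\in(0,1]$ there are $\beta\in[0,1]$ and a local price rule $\bu$ such that, for all $\gamma\in\cF_\alpha$ and all $\bq,\by\in[0,1]^n$,
\begin{equation}\label{eq:main}
\rho(c,\alpha)\,\gamma(\by)-\gamma\big(\beta\bq+(1-\beta)c\one\big)\ \le\ \ip{\bu(\bq)}{\by-\bq}.
\end{equation}
\end{theorem}

The outcome $\beta\bq+(1-\beta)c\one$ is feasible whenever $\bq$ is, because $\cS$ is convex and contains $c\one$. The right side of \eqref{eq:main} is the total gain of the players from switching to $\by$ at the current prices. Thus \eqref{eq:main} plays the role of a smoothness inequality \cite{Rough}. Consider any distribution over proposals under which no player, taking prices as given, gains in expectation from a fixed alternative. Its expected social value is at least $\rho(c,\alpha)\max_{\cS}\gamma$.

The next theorem shows that the ratio cannot be improved by other prices, by other payoffs, or by centralization, unless exponentially many queries are used.

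\begin{theorem}\label{thm:hard}
Fix $c\in(0,1)$, $\alpha\in(0,1]$ and $\varepsilon>0$. There are $d_0$ and $\kappa>0$ with the following property. Let $d\ge d_0$, $N\ge1$, and $\cS_i=\{\bz\in[0,1]^d:\sum_jz_j\le cd\}$. For every randomized algorithm that makes at most $e^{\kappa Nd}$ oracle queries and returns $\bx\in\cS$, there is $\gamma\in\cF_\alpha$ with
\[
\E[\gamma(\bx)]<\big(\rho(c,\alpha)+\varepsilon\big)\max_{\by\in\cS\cap\{0,1\}^n}\gamma(\by).
\]
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:analysis} and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}.

\subsection{Maximization by no-regret play}

Draw $s$ from the exponential distribution with mean one, and replace the integral in \eqref{eq:price} by the bracket at $s$. This gives an unbiased estimate $\hat\bu$ of $\bu(\bq)$ with $\zero\le\hat\bu\le\bg$. It takes three gradient queries, at $\zero$, $\ba(s)$ and $\bb(s)$. Each player computes her part of these points from $s$ and her own proposal.

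In round $t$, let the outcome be $\bx^t=\beta\bq^t+(1-\beta)c\one$. Each player then updates her proposal by projected gradient ascent over $\cS_i$, using her block of $\hat\bu^t$. The social function may even change between rounds.

\begin{corollary}\label{cor:learn}
Let $\cS$ have budget fraction $c$, and let $\gamma^1,\dots,\gamma^T\in\cF_\alpha$ be fixed in advance. Suppose that player $i$'s block of each $\nabla\gamma^t(\zero)$ has Euclidean norm at most $D_i$. With step sizes $\sqrt{d/T}/D_i$,
\[
\frac1T\sum_{t=1}^T\E[\gamma^t(\bx^t)]\ \ge\ \rho(c,\alpha)\max_{\by\in\cS}\frac1T\sum_{t=1}^T\gamma^t(\by)-\sqrt{\frac dT}\,\sum_{i=1}^ND_i .
\]
\end{corollary}

\begin{proof}
The set $\cS_i$ has diameter at most $\sqrt d$. The regret bound for online gradient ascent \cite{Zin} gives $\sum_t\ip{\hat\bu^t_i}{\by_i-\bq^t_i}\le D_i\sqrt{dT}$ for every $\by_i\in\cS_i$. Sum over $i$, take expectations, and apply \eqref{eq:main} in each round.
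\end{proof}

\begin{corollary}\label{cor:set}
In Example~\ref{ex:set} with $0<k<n$, a randomized algorithm with $O(n^3/\varepsilon^2)$ value queries has expected approximation ratio at least $\rho(k/n,\alpha)-\varepsilon$. For fixed $c,\alpha,\varepsilon$ and $k=\lfloor cn\rfloor$, the ratio $\rho(c,\alpha)+\varepsilon$ requires $e^{\Omega(n)}$ value queries.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:learn} to the multilinear extension. Its gradient at $\bz$ has an unbiased estimate, namely the vector of marginal values at a random set that contains each $j$ independently with probability $z_j$. This takes $O(n)$ queries. The $j$th entry lies between $(1-\alpha)V(\{j\})$ and $V(\{j\})=g_j$, so $\zero\le\hat\bu\le\bg$ still holds. Singletons are feasible, so $\|\bg\|$ is at most $\sqrt n$ times the optimum. Take $T=\lceil n^2/\varepsilon^2\rceil$ and choose a round uniformly. Randomized pipage rounding \cite{CCPV} turns its outcome into a set of size at most $k$ with no loss in expected value.

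For the second claim, take $N=1$ in Theorem~\ref{thm:hard}. The restriction of $\gamma\in\cF_\alpha$ to $\{0,1\}^n$ is monotone submodular with total curvature at most $\alpha$.
\end{proof}

\section{Analysis}\label{sec:analysis}

Fix $\alpha\in(0,1]$ and $\rho\in(0,1)$. Call a map $x:[0,1]\to[0,1]$ \emph{$\rho$-certified} if some local price rule satisfies
\[
\rho\,\gamma(\by)-\gamma(x(\bq))\le\ip{\bu(\bq)}{\by-\bq}\qquad\text{for all }\gamma\in\cF_\alpha\text{ and }\bq,\by\in[0,1]^n .
\]
By monotonicity, any map above a certified map is certified. Theorem~\ref{thm:main} asks for a certified line through $(c,c)$ with slope in $[0,1]$. We first give two sufficient conditions, each an inequality in one variable.

\subsection{Certificates from one path and from two paths}

The first condition comes from the path of measured continuous greedy \cite{FNS}, with a separate starting time for each coordinate. While a coordinate waits at zero, the linear part of $\gamma$ pays for its missing contribution.

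\begin{proposition}\label{prop:one}
A map $x:[0,1]\to[0,1)$ is $\rho$-certified if, for all $q\in[0,1]$,
\begin{equation}\label{eq:one}
(1-\alpha)x(q)+\alpha\big[q-P(q,1-x(q))\big]\ge\rho q .
\end{equation}
\end{proposition}

For $c>1/2$ we also need to account for the value that the outcome places outside the optimum. The following inequality does this by using two nested points.

\begin{proposition}\label{prop:pair}
Let $\ba\le\bb$ and $\by$ lie in $[0,1]^n$, and let $\theta\in[0,1]$. Put
\begin{equation}\label{eq:hl}
\bh=\min\{\bb-\ba,\ \theta(\one-\ba)\},\qquad \bl=\theta(\one-\ba)-\bh .
\end{equation}
Then
\[
\theta f(\by)+(1-\theta)f(\ba)\le f(\bb)-\ip{\nabla f(\bb)}{\bb-\ba-\bh\circ\by}+\ip{\nabla f(\ba)}{\bl\circ\by}.
\]
\end{proposition}

To see how it is used, fix $r\in(0,1)$ and $\theta=2r-r^2$, and let
\begin{equation}\label{eq:X}
X_r(q)=r^2+2r(1-r)q .
\end{equation}
Start $\ba$ at $\zero$ and $\bb$ at $X_r(\bq)$. Move both towards $\one$, keeping each ratio $(1-b_j)/(1-a_j)$ constant. At $\by=\bq$, we want the gradient terms in Proposition~\ref{prop:pair} to be at most the time derivative of $f(\bb)-(1-\theta)f(\ba)$. This imposes a lower and an upper bound on the speed of each coordinate, and the two bounds are compatible because $4q(1-q)\le1$. Integrating against $e^{-s}$ then certifies $X_r$ with ratio $2r-r^2$. The choice $r=\sqrt c/(\sqrt c+\sqrt{1-c})$ gives $X_r(c)=c$, which is Theorem~\ref{thm:main} for $\alpha=1$ and $c>1/2$.

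The next proposition contains this argument as the case $\alpha=1$, $\tau\equiv0$. To exploit curvature, it lets $a_j$ wait at zero until time $\tau(q_j)$.

\begin{proposition}\label{prop:two}
Let $r\in(0,1]$, $\bar\tau\ge0$ and $\bar q\in(0,1)$. Let $\tau:[0,1]\to[\bar\tau,\infty)$ equal $\bar\tau$ on $[\bar q,1]$. Suppose that
\begin{equation}\label{eq:two}
x(q):=\rho q+\alpha p\,r^2e^{-\tau(q)}\ \le\ X_r(q)\,e^{-p\,\tau(q)}\qquad\text{for all }q\in[0,1],
\end{equation}
with equality at $\bar q$. Then $x$ is $\rho$-certified.
\end{proposition}

To check these conditions along a line, we use a tangent bound for $P$.

\begin{proposition}\label{prop:tan}
Let $v_0\in(0,1)$, $w_0=1-v_0$, $m=w_0^{1/v_0}$ and $\beta_0=-w_0\ln w_0/v_0$. Then $0<\beta_0<1$, and for all $\beta\in[\beta_0,1]$ and $v\in[0,1]$,
\[
P\big(v,\,w_0-\beta(v-v_0)\big)\le mv-\frac{m(\beta-\beta_0)}{w_0}(v-v_0).
\]
\end{proposition}

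\subsection{Proof of Theorem~\ref{thm:main}}

Write $\rho=\rho(c,\alpha)$ and $L_\beta(q)=c+\beta(q-c)$. We show that $L_\beta$ is $\rho$-certified for some $\beta\in[0,1]$.

\paragraph{Small budgets.}
Let $c\le1/2$. Apply Proposition~\ref{prop:tan} with $v_0=c$ and $v=q$. Since $\rho=1-\alpha m$, we get
\[
(1-\alpha)L_\beta(q)+\alpha\big[q-P(q,1-L_\beta(q))\big]-\rho q\ \ge\ (q-c)\Big[\frac{\alpha m(\beta-\beta_0)}{1-c}-(1-\alpha)(1-\beta)\Big].
\]
The bracket on the right is nonpositive at $\beta=\beta_0$ and positive at $\beta=1$. Choose $\beta\in[\beta_0,1)$ at which it vanishes. Proposition~\ref{prop:one} certifies $L_\beta$.

\paragraph{Large budgets.}
Let $c>1/2$, and let $q^\star\in[1/2,c]$ attain $M$. Put
\[
K(q)=\rho q+\alpha Mp=q+\alpha M(1-q/c),\qquad E(q)=G(q,M)=M^{p}-K(q).
\]
The line $K$ passes through $(c,c)$. Its slope $1-\alpha M/c$ lies in $[0,1]$ by Remark~\ref{rem:closed}. The function $E$ is convex on $[0,1]$, nonnegative on $[1/2,c]$, and zero at $q^\star$. So one of the following three cases holds.

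\emph{Case 1: $E'(q^\star)=0$.} Then $E\ge0$ on $[0,1]$. Apply Proposition~\ref{prop:two} with $r=1$, $\tau\equiv\bar\tau=-\ln M$ and $\bar q=q^\star$. Since $X_1\equiv1$, condition \eqref{eq:two} reads $K(q)\le M^p$. Hence $K$ is certified.

\emph{Case 2: $q^\star=1/2$ and $E'(1/2)>0$.} Let $\mu=\sqrt M$. From $E(1/2)=0$ we obtain $\rho=2\mu-\alpha\mu^2$, and therefore $E'(1/2)=2\mu(\alpha\mu-\ln\mu-1)$. It follows that $1<\alpha\mu-\ln\mu\le\mu-\ln\mu$. So there is $r\in[\mu,1)$ with
\[
r-\ln r=\alpha\mu-\ln\mu .
\]
Take $\tau\equiv\bar\tau=2\ln(r/\mu)=2(r-\alpha\mu)$ and $\bar q=1/2$. Then $r^2e^{-\bar\tau}=M$, so the map in \eqref{eq:two} is $K$. With $\xi=2q-1$,
\[
K(q)=\mu\big(1+\xi(1-\alpha\mu)\big),\qquad X_r(q)e^{-p\bar\tau}=\mu\big(1+\xi(1-r)\big)e^{\xi(r-\alpha\mu)} .
\]
Thus \eqref{eq:two} says that $\psi(\xi(1-\alpha\mu))\le\psi(\xi(1-r))$, where $\psi(z)=(1+z)e^{-z}$. This holds because $\psi$ increases for $z<0$ and decreases for $z>0$, and $1-\alpha\mu\ge1-r\ge0$. There is equality at $q=1/2$. Hence $K$ is certified.

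\emph{Case 3: $q^\star=c$ and $E'(c)<0$.} Now $M=c^{1/(1-c)}$. Apply Proposition~\ref{prop:tan} with $v_0=1-c$ and $v=p$, so that $m=M=ce^{-\beta_0}$. We have
\[
0>E'(c)=\beta_0-1+\alpha M/c .
\]
In particular $\alpha<(1-\beta_0)e^{\beta_0}<1$. The proposition gives
\[
L_\beta(q)-\alpha P(p,L_\beta(q))-\rho q\ \ge\ (q-c)\Big[\beta-1+\frac{\alpha M}{c}(1-\beta+\beta_0)\Big].
\]
The bracket is negative at $\beta_0$ and positive at $1$. Choose $\beta\in(\beta_0,1)$ at which it vanishes, and write $L=L_\beta$. Then $L>0$ on $[0,1]$, and
\begin{equation}\label{eq:L}
L(q)-\alpha P(p,L(q))\ge\rho q\qquad\text{for all }q\in[0,1].
\end{equation}

We construct a certified map below $L$. Let $\bar M$ be the least number in $[M,1]$ such that
\[
\bar K(q):=\rho q+\alpha\bar Mp\le\bar M^{\,p}\qquad\text{for all }q\in[0,1].
\]
The number $1$ has this property. The number $M$ does not, since $E$ is negative just to the right of $c$. By minimality and compactness, equality holds at some $\bar q$. We have $\bar q\in(0,1)$ because $\alpha<1$ and $\rho<1$.

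Equality at $\bar q$ gives $\bar K(\bar q)-\alpha P(\bar p,\bar K(\bar q))=\rho\bar q$. The map $w\mapsto w-\alpha P(\bar p,w)$ is strictly increasing on $[0,1]$, so \eqref{eq:L} implies $\bar K(\bar q)\le L(\bar q)$. Also $\bar K(1)=\rho\le L(1)$ by \eqref{eq:L}. Both maps are affine, so $\bar K\le L$ on $[\bar q,1]$.

Take $r=1$ and $\tau(1)=\bar\tau=-\ln\bar M$. For $q<1$, define $\tau(q)$ by
\[
e^{-\tau(q)}=\min\Big\{\bar M,\ \frac{L(q)-\rho q}{\alpha p}\Big\}.
\]
By \eqref{eq:L} the second entry is at least $L(q)^{1/p}>0$. We have $\tau\ge\bar\tau$, with equality on $[\bar q,1]$, and the map in \eqref{eq:two} is $x=\min\{\bar K,L\}$. If the first entry attains the minimum, then $x(q)=\bar K(q)\le\bar M^p=e^{-p\tau(q)}$. If the second does, then $x(q)=L(q)\le e^{-p\tau(q)}$. Equality holds at $\bar q$. Proposition~\ref{prop:two} certifies $x$, and hence $L$. \qed

\section{Tightness of the bound}\label{sec:hard}

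We hide a random set of coordinates in a function that looks symmetric at almost every query, as in \cite{NW,Von}. The building block is a function of two averages. For $q\in(0,1)$ and $z\in[0,1]$, let
\[
\phi_q(z)=\begin{cases}q-P(q,1-z), & q\le1/2,\\ z-P(p,z), & q\ge1/2.\end{cases}
\]
Both formulas give $z-z^2/2$ at $q=1/2$. On $[0,1]^2$, define
\[
F_q(v,w)=\begin{cases}
\phi_q(qv+pw), & v\le w,\\
q\big[1-(1-v)(1-w)^{p/q}\big], & v\ge w,\ q\le1/2,\\
qv+pw\big(1-v^{q/p}\big), & v\ge w,\ q\ge1/2 .
\end{cases}
\]
The second formula is concave in $w$ only when $q\le1/2$, and the third is concave in $v$ only when $q\ge1/2$. This is why the optimal ratio changes form at $c=1/2$.

\begin{proposition}\label{prop:F}
The function $\phi_q$ is concave, with $\phi_q(0)=0$ and $0\le\phi_q'\le1$. The function $F_q$ is well defined, continuously differentiable and DR-submodular. It satisfies $0\le\partial_vF_q\le q$, $0\le\partial_wF_q\le p$ and $F_q(v,0)=qv$.
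\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Write $\rho=\rho(c,\alpha)$.

\emph{Parameters.} If $c\le1/2$, put $q=x=c$ and $\delta=1$. If $c>1/2$, put $q=q^\star$, $x=M^p=K(q)$ and $\delta=(1-c)/p\in(0,1]$. Let $\Gamma(z)=(1-\alpha)z+\alpha\phi_q(z)$. In both cases,
\[
\Gamma(x)=\rho q,\qquad \delta q+(1-\delta)=c,\qquad \delta x+(1-\delta)\rho=c .
\]
For $c>1/2$, the last identity holds because $K$ is affine, $K(1)=\rho$ and $K(c)=c$. Set $\lambda=\Gamma'(x)(1-\delta)/\delta\ge0$. By concavity of $\Gamma$, whenever $\delta z+(1-\delta)z'\le c$ we have
\begin{equation}\label{eq:sym}
\Gamma(z)+\lambda z'\le\rho q+\frac{\Gamma'(x)}{\delta}\big(\delta z+(1-\delta)z'-\delta x\big)\le\rho(q+\lambda).
\end{equation}

\emph{The instance.} Each player has $d'=\lfloor(1-\delta)d\rfloor$ fixed \emph{linear} coordinates. Among her other $d-d'$ coordinates, a uniformly random set of $\lfloor cd\rfloor-d'$ is \emph{hidden}, and the rest are \emph{decoys}. These choices are independent across players. The hidden fraction $q_d=(\lfloor cd\rfloor-d')/(d-d')$ tends to $q$ as $d\to\infty$.

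For $\bz\in[0,1]^n$, let $v$, $w$ and $z'$ be its averages over all hidden, decoy and linear coordinates, with $z'=0$ if $d'=0$. The average $z=q_dv+p_dw$ does not depend on the hidden set. For a small $\eta>0$, define
\[
\gamma(\bz)=(1-\alpha)z+\alpha\Big[F_{q_d}\big((1-\eta)v,\ \eta+(1-\eta)w\big)-\phi_{q_d}(p_d\eta)\Big]+\lambda z' .
\]
By Proposition~\ref{prop:F}, $\gamma$ is monotone DR-submodular and $\gamma(\zero)=0$. Its derivative in a hidden or decoy coordinate lies between $1-\alpha$ and $1$ times $1/(N(d-d'))$. Its derivative in a linear coordinate is constant. So $\gamma\in\cF_\alpha$.

The indicator vector of the hidden and linear coordinates is feasible. Since $F_{q_d}(1-\eta,\eta)\ge q_d(1-\eta)$ and $\phi_{q_d}(p_d\eta)\le p_d\eta$, its value is at least $q_d+\lambda-\eta$ for large $d$.

\emph{Hiding.} On the relatively open set where $v-w<\eta$, the function $\gamma$ coincides with
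\[
\gamma_0(\bz)=(1-\alpha)z+\alpha\Big[\phi_{q_d}\big(p_d\eta+(1-\eta)z\big)-\phi_{q_d}(p_d\eta)\Big]+\lambda z',
\]
which does not depend on the hidden set. By concavity and monotonicity the bracket is at most $\phi_{q_d}(z)$, and $\phi_{q_d}\to\phi_q$ uniformly. Feasible points satisfy $\delta z+(1-\delta)z'\le c+O(1/d)$. So \eqref{eq:sym} gives $\gamma_0\le\rho(q+\lambda)+o(1)$ on $\cS$, as $d\to\infty$ and uniformly in $N$.

For a fixed $\bz$ we have $\E[v]=z$ and $v-w=(v-z)/p_d$. Hoeffding's bound on the moment generating function also holds for sampling without replacement \cite[Theorem~4]{Hoe}. Multiplying it over the players gives
\[
\Pr[v-w\ge\eta]\le\exp\big(-2N(d-d')\,q_d\,p_d^2\,\eta^2\big)\le e^{-2\kappa Nd}
\]
for some $\kappa>0$ and all large $d$.

Fix the random bits of the algorithm and run it on $\gamma_0$. This determines at most $e^{\kappa Nd}+1$ points, namely the queries and the output. With probability at least $1-2e^{-\kappa Nd}$, all of them satisfy $v-w<\eta$. The run on $\gamma$ then sees the same values and gradients, and returns the same point with the same value. In any case $\gamma\le1+\lambda$. Averaging over the random bits, we find a hidden set for which $\E[\gamma(\bx)]\le\rho(q+\lambda)+o(1)$. The best binary point has value at least $q+\lambda-\eta-o(1)$. It remains to take $\eta$ small and then $d_0$ large.
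\end{proof}

\section{Numerical comparison}

Table~\ref{tab} evaluates the bounds at several parameters. The sensor experiment of \cite{SKK} has $\alpha\approx0.4$, and its smallest budget corresponds to $c\approx1/2$. At these values the guarantee of \cite{SKK} is $0.714$, and the optimal one is $0.9$. Without curvature, at $c=3/4$, the guarantee rises from $0.843$ to $\sqrt3/2\approx0.866$.

\begin{table}[ht]
\centering
\begin{tabular}{cc|ccc|c}
$\alpha$ & $c$ & $1/(1+\alpha)$ & $1-\alpha/e$ & $1-(1-c)^{1/c}$ & $\rho(c,\alpha)$\\ \hline
1 & 0.40 & 0.500 & 0.632 & 0.721 & 0.721\\
1 & 0.75 & 0.500 & 0.632 & 0.843 & 0.866\\
1 & 0.90 & 0.500 & 0.632 & 0.923 & 0.938\\
0.4 & 0.40 & 0.714 & 0.853 & 0.721 & 0.888\\
0.4 & 0.50 & 0.714 & 0.853 & 0.750 & 0.900\\
0.4 & 0.75 & 0.714 & 0.853 & 0.843 & 0.958
\end{tabular}
\caption{The guarantees of \cite{SKK}, \cite{SVW} and \cite{FNS}, and the optimal ratio, rounded to three decimals.}
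\label{tab}
\end{table}

\section{Conclusions and future work}

We found the optimal oracle ratio for monotone submodular and DR-submodular maximization in terms of the budget fraction and the curvature. No-regret players attain it with three gradient queries per round, and in the worst case a central planner needs exponentially many queries to improve on it.

Three questions remain. Our players take prices as given, although a price depends on the player's own proposal. We do not know whether payoffs of similar query cost can give the same ratio at all coarse correlated equilibria of a game in the usual sense. Our prices also use gradients at infeasible points, and we have not determined the ratio when only feasible points may be queried. Finally, $\rho(c,\alpha)$ is the worst case over strategy sets with budget fraction $c$, and particular sets can admit more.

\begin{thebibliography}{99}
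\bibitem{AD} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{Bian} A.~Bian, B.~Mirzasoleiman, J.~Buhmann and A.~Krause. Guaranteed non-convex optimization: submodular maximization over continuous domains. In \emph{AISTATS}, 2017.
\bibitem{BF} N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}, 2024.
\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. In \emph{FOCS}, 2012.
\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{FNS} M.~Feldman, J.~Naor and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.
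\bibitem{FSS} Y.~Filmus, R.~Schwartz and A.~V.~Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. In \emph{IPCO}, 2025. arXiv:2411.05553.
\bibitem{FW} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 43(2), 2014.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{NW} G.~L.~Nemhauser and L.~A.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.
\bibitem{PA24} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{NeurIPS}, 2024.
\bibitem{PA27} M.~Pedramfar and V.~Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
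\bibitem{Rough} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM}, 62(5), 2015.
\bibitem{SF} O.~Sadeghi and M.~Fazel. Fast first-order methods for monotone strongly DR-submodular maximization. arXiv:2111.07990.
\bibitem{SKK} P.~G.~Sessa, M.~Kamgarpour and A.~Krause. Bounding inefficiency of equilibria in continuous actions games using submodularity and curvature. In \emph{AISTATS}, 2019.
\bibitem{SVW} M.~Sviridenko, J.~Vondr\'ak and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.}, 42(4), 2017.
\bibitem{Vetta} A.~Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In \emph{FOCS}, 2002.
\bibitem{Von} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 42(1), 2013.
\bibitem{Zhang} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu and Y.~Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. In \emph{ICML}, 2022.
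\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Supplementary material for Sections 3--5}\label{app}

We use two facts repeatedly. First, $f$ is concave along nonnegative directions, so for $\ba\le\bb$,
\begin{equation}\label{eq:conc}
\ip{\nabla f(\bb)}{\bb-\ba}\le f(\bb)-f(\ba)\le\ip{\nabla f(\ba)}{\bb-\ba}.
\end{equation}
Second, let $\bu^f$ denote the integral in \eqref{eq:price}. The definition of $f$ gives
\begin{equation}\label{eq:red}
\rho\gamma(\by)-\gamma(\bx)-\ip{\bu}{\by-\bq}=\rho f(\by)-f(\bx)-\ip{\bu^f}{\by-\bq}+(1-\alpha)\ip{\bg}{\rho\bq-\bx}.
\end{equation}

\subsection{Proof of Remark~\ref{rem:closed}}

The function $G(\cdot,m)$ is convex for each $m>0$. For $q\in[1/2,c]$ and $m\in[0,1]$, we have $G(q,m)\ge0$ exactly when $m\ge M_q$.

i) The equation $G(1/2,\mu^2)=0$ reads $\alpha(2-1/c)\mu^2-2\mu+1=0$. Its root in $(0,1)$ is the stated $\mu$. Using this equation, $\partial_qG(1/2,\mu^2)=2\mu(\alpha\mu-\ln\mu-1)$. If this is nonnegative, then $G(q,\mu^2)\ge0$ for all $q\ge1/2$, so $M=\mu^2$. For $\alpha=1$ the condition always holds, and $\mu=\sqrt c/(\sqrt c+\sqrt{1-c})$.

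ii) We have $M_c=c^{1/(1-c)}$ and $\partial_qG(c,M_c)=\beta_0-1+\alpha e^{-\beta_0}$. If this is nonpositive, then $G(q,M_c)\ge0$ for all $q\le c$, so $M=M_c$.

iii) For $q\le c$, the function $G$ is nonincreasing in $\alpha$, so $M$ is nondecreasing in $\alpha$. By i), $M\le c/(\sqrt c+\sqrt{1-c})^2\le c$. Since $c>1/2$, this also gives $0<M(1-c)/c\le1/4$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Write $\bx=x(\bq)$ and $s^\star=-\ln(1-\rho)$. Let $\tau_j=\min\{s^\star,-\ln(1-x_j)/q_j\}$, with $\tau_j=s^\star$ if $q_j=0$. Define
\[
b_j(s)=1-\exp\big(-q_j(\tau_j-s)_+\big).
\]
Take $\ba=\bl=\zero$. Take $\bh=\one-\bb$ for $s\le s^\star$ and $\bh=\zero$ afterwards. Then $\bb(0)\le\bx$ and $\bb(s^\star)=\zero$. Also $b_j'=-q_jh_j$ for $s<\tau_j$, while $b_j'=0$ and $h_j=1$ for $\tau_j<s<s^\star$.

For $s<s^\star$ we have $\bb+\bh\circ\by\ge\by$. Monotonicity, \eqref{eq:conc} and $\nabla f\le\alpha\bg$ give, at all but finitely many $s$,
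\[
f(\by)\le f(\bb)+\ip{\nabla f(\bb)}{\bh\circ\by}\le f(\bb)-\frac{d}{ds}f(\bb)+\alpha\sum_{j:\,\tau_j<s}g_jq_j+\ip{\bh\circ\nabla f(\bb)}{\by-\bq}.
\]
Multiply by $e^{-s}$ and integrate over $[0,s^\star]$:
\[
\rho f(\by)\le f(\bx)+\alpha\sum_jg_jq_j\big(e^{-\tau_j}-1+\rho\big)+\ip{\bu^f}{\by-\bq}.
\]
By \eqref{eq:red}, it remains to check that for each $j$,
\[
\rho q_j-(1-\alpha)x_j-\alpha q_j(1-e^{-\tau_j})\le0 .
\]
If $\tau_j<s^\star$, then $q_je^{-\tau_j}=P(q_j,1-x_j)$, and this is \eqref{eq:one}. If $\tau_j=s^\star$, the left side equals $(1-\alpha)(\rho q_j-x_j)$. Bernoulli's inequality gives $q_j-P(q_j,1-x_j)\le x_j$, so \eqref{eq:one} implies $\rho q_j\le x_j$. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}

Let $\bz=\ba+\bh\circ\by$. Then $\ba\le\bz\le\bb$ and $\bz+\bl\circ\by=\ba+\theta(\one-\ba)\circ\by$. The point $\ba+(\one-\ba)\circ\by$ lies in the cube and dominates $\by$. Therefore
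\begin{align*}
\theta f(\by)+(1-\theta)f(\ba)&\le f(\bz+\bl\circ\by)\\
&\le f(\bz)+\ip{\nabla f(\ba)}{\bl\circ\by}\\
&\le f(\bb)-\ip{\nabla f(\bb)}{\bb-\bz}+\ip{\nabla f(\ba)}{\bl\circ\by}.
\end{align*}
The first step uses monotonicity and concavity along $(\one-\ba)\circ\by$. The second uses \eqref{eq:conc} and $\nabla f(\bz)\le\nabla f(\ba)$. The third uses \eqref{eq:conc} again. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Write $\bar\theta=2r-r^2$, $X=X_r$ and $W(q)=p\,r^2e^{-\tau(q)}$. Then $X(q)=q\bar\theta+pr^2$ is nondecreasing in $q$, $X(1)=\bar\theta$, and $x(q)=\rho q+\alpha W(q)$.

\emph{Step 1: a schedule $\theta(s)$ with mean $\rho$.} Let
\[
J(q)=\int_0^{\bar\tau}e^{-s}X(q)e^{-p(\bar\tau-s)}\,ds+\bar\theta e^{-\bar\tau}.
\]
Direct integration gives $qJ(q)=X(q)e^{-p\bar\tau}-pr^2e^{-\bar\tau}$. Equality in \eqref{eq:two} at $\bar q$ yields $\bar qJ(\bar q)=x(\bar q)-W(\bar q)\le\rho\bar q$. At $q=1$, \eqref{eq:two} yields $J(1)=\bar\theta\ge\rho$. So $J(\tilde q)=\rho$ for some $\tilde q\in[\bar q,1]$. Define
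\[
\theta(s)=\begin{cases}X(\tilde q)\,e^{-\tilde p(\bar\tau-s)}, & s<\bar\tau,\\ \bar\theta, & s\ge\bar\tau,\end{cases}
\qquad\qquad \Theta(s)=\int_s^\infty e^{s-s'}\theta(s')\,ds' .
\]
Both functions take values in $[0,1]$, and $\Theta(0)=\rho$.

\emph{Step 2: a coordinate before time $\tau(q)$.} Consider a coordinate with proposal $q$. On $[0,\tau(q)]$, put $a=0$ and
\[
b(s)=\begin{cases}X(q)\,e^{-p(\tau(q)-s)}, & q\le\tilde q,\\ q\,\Theta(s)+p\,r^2e^{s-\bar\tau}, & q>\tilde q .\end{cases}
\]
We claim that $b\in[0,1]$ and that
\begin{equation}\label{eq:early}
b'=b-q\min\{b,\theta\},\qquad b(\tau(q))=X(q),\qquad b(0)\ge x(q).
\end{equation}

Let $q\le\tilde q$. Then $X(q)\le X(\tilde q)\le\bar\theta$, $p\ge\tilde p$ and $\tau(q)\ge\bar\tau$, so $b\le\theta$. The differential equation is then $b'=pb$, which holds. The last claim is \eqref{eq:two}.

Let $q>\tilde q$, so that $\tau(q)=\bar\tau$. The second formula solves $b'=b-q\theta$ with $b(\bar\tau)=X(q)$. On $[0,\bar\tau)$, the function $\theta$ solves this linear terminal value problem for $q=\tilde q$. So the second formula, evaluated at $\tilde q$, equals $\theta$. That formula is nondecreasing in $q$, because $\Theta(s)\ge\bar\theta e^{s-\bar\tau}\ge r^2e^{s-\bar\tau}$. Hence $\theta\le b\le\Theta\le1$ on $[0,\bar\tau)$, and the differential equation in \eqref{eq:early} holds. Finally, $b(0)=\rho q+W(q)\ge x(q)$. This proves the claim.

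Define $h$ and $\ell$ by \eqref{eq:hl} with $\theta=\theta(s)$. Before time $\tau(q)$ we have $h=\min\{b,\theta\}$ and $\ell=\theta-h$, so $qh=b-b'$. Consequently,
\begin{equation}\label{eq:cost}
\int_0^{\tau(q)}e^{-s}q\,\ell\,ds=q\big(\rho-\bar\theta e^{-\tau(q)}\big)-\big(b(0)-X(q)e^{-\tau(q)}\big)=\rho q+W(q)-b(0).
\end{equation}

\emph{Step 3: a coordinate after time $\tau(q)$.} Let $\nu=2pqr/(1-r)$ if $r<1$, and $\nu=0$ if $r=1$. For $s\ge\tau(q)$, put
\[
a(s)=1-e^{-\nu(s-\tau(q))},\qquad b(s)=a(s)+X(q)\big(1-a(s)\big).
\]
Both paths are continuous at $\tau(q)$. Now $\theta=\bar\theta\ge X(q)$, so \eqref{eq:hl} gives $h=X(q)(1-a)$ and $\ell=2pr(1-r)(1-a)$. If $r<1$, then using $1-X(q)=(1-r)(1+r-2qr)$ we find
\begin{align}
q\ell-(1-\bar\theta)a'&=(1-a)\big[2pqr(1-r)-(1-r)^2\nu\big]=0,\label{eq:latea}\\
b'-(b-a-qh)&=(1-a)\big[\nu(1-X(q))-pX(q)\big]=-(1-a)\,p\,r^2(2q-1)^2\le0.\label{eq:lateb}
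\end{align}
If $r=1$, the two left sides equal $0$ and $-p$, so they are again nonpositive.

\emph{Step 4: integration.} Use these paths in every coordinate, and let
\[
\Psi(s)=f(\bb(s))-(1-\bar\theta)f(\ba(s)).
\]
This function is bounded, continuous and piecewise continuously differentiable. Before time $\bar\tau$ we have $\ba=\zero$, and afterwards $\theta=\bar\theta$. So $(1-\theta)f(\ba)=(1-\bar\theta)f(\ba)$ at all times. Proposition~\ref{prop:pair} can therefore be written as
\begin{align*}
\theta f(\by)\le{}&\Psi-\Psi'+\ip{\nabla f(\bb)}{\bb'-(\bb-\ba-\bq\circ\bh)}+\ip{\nabla f(\ba)}{\bq\circ\bl-(1-\bar\theta)\ba'}\\
&+\ip{\bh\circ\nabla f(\bb)+\bl\circ\nabla f(\ba)}{\by-\bq}.
\end{align*}
The first inner product is nonpositive, by \eqref{eq:early} and \eqref{eq:lateb}. In the second, coordinate $j$ contributes at most $\alpha g_jq_j\ell_j$ before time $\tau(q_j)$, and zero afterwards by \eqref{eq:latea}. Multiply by $e^{-s}$, integrate over $[0,\infty)$, and apply \eqref{eq:cost}:
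\[
\rho f(\by)\le f(\bb(0))+\alpha\ip{\bg}{\rho\bq+W(\bq)-\bb(0)}+\ip{\bu^f}{\by-\bq}.
\]
Let $\bx=x(\bq)$. Since $\bb(0)\ge\bx$, we have $f(\bb(0))\le f(\bx)+\alpha\ip{\bg}{\bb(0)-\bx}$. Substituting into \eqref{eq:red},
\[
\rho\gamma(\by)-\gamma(\bx)-\ip{\bu}{\by-\bq}\le\ip{\bg}{\rho\bq+\alpha W(\bq)-\bx}=0 .
\]
Hence $x$ is $\rho$-certified. \qed

\subsection{Proof of Proposition~\ref{prop:tan}}

For $v\in(0,1)$ we have $v<-\ln(1-v)<v/(1-v)$. This gives $0<\beta_0<1$. The second argument of $P$ equals $\beta(1-v)+(1-\beta)w_0$, which lies in $[0,1]$. The left side of the inequality is convex in $\beta$ and the right side is affine, so it suffices to treat $\beta=\beta_0$ and $\beta=1$.

For $\beta=\beta_0$, the line $w_0-\beta_0(v-v_0)$ is the tangent at $v_0$ to the convex function $v\mapsto m^v$. So it is at most $m^v$, and the left side is at most $mv$.

For $\beta=1$, the left side is $\omega(v)=v(1-v)^{1/v}$, which extends continuously to $[0,1]$. Put $A(v)=1+(1-v)\ln(1-v)/v$. The bounds on the logarithm give $0<A(v)<v$. Differentiating,
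\[
\omega'(v)=(1-v)^{1/v}\Big(1-\frac{A(v)}{1-v}\Big),\qquad
\omega''(v)=(1-v)^{1/v-2}\Big(\frac{A(v)^2}{v}-1\Big)<0 .
\]
Since $A(v_0)=1-\beta_0$, the right side is the tangent at $v_0$ to the concave function $\omega$. \qed

\subsection{Proof of Proposition~\ref{prop:F}}

We have $\phi_q(0)=0$. The derivative $\phi_q'(z)$ equals $(1-z)^{p/q}$ for $q\le1/2$ and $1-z^{q/p}$ for $q\ge1/2$. In both cases it is nonincreasing with values in $[0,1]$.

On the triangle $v\le w$, the gradient of $F_q$ is $\phi_q'(qv+pw)\,(q,p)$. On the triangle $v\ge w$ it is
\begin{align*}
&\big(q(1-w)^{p/q},\ \ p(1-v)(1-w)^{p/q-1}\big) &&\text{if }q\le1/2,\\
&\big(q(1-w\,v^{q/p-1}),\ \ p(1-v^{q/p})\big) &&\text{if }q\ge1/2 .
\end{align*}
All exponents are nonnegative. So on each closed triangle both partial derivatives are continuous, nonincreasing in both variables, and within the stated ranges. At a diagonal point $(z,z)$, both triangles give the value $\phi_q(z)$ and the gradient $\phi_q'(z)(q,p)$. Hence $F_q$ is continuously differentiable. A segment parallel to an axis crosses the diagonal at most once, so the partial derivatives are nonincreasing on the whole square. The identity $F_q(v,0)=qv$ follows from the definition. \qed

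\end{document}
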